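# Convergence of nonmonotone descent methods for semi-algebraic and KL problems: an exact criterion and sharp bounds on the memory

Claude

*Autonomous unpublished manuscript*

**Abstract** The abstract convergence theorem of Attouch, Bolte and Svaiter requires the objective $f$ to decrease at every step. We extend it to sequences whose new value is only compared with the largest of the last $m_k+1$ values. Besides relative error and continuity conditions, we assume that a step of length $d$ raises $f$ by at most $cd^\alpha$, with $0<\alpha\le2$. This is automatic for monotone sequences, and for bounded sequences when $f$ is locally Lipschitz ($\alpha=1$) or weakly convex ($\alpha=2$).

If $m_k\le m$, the length is finite as soon as the desingularizing function satisfies $\int_0\varphi'(s)^{2-(\alpha/2)^m}ds<\infty$. The case $m=0$ is the original theorem, and every $\varphi$ that fails the test admits a counterexample. For locally Lipschitz functions the critical Łojasiewicz exponent is $2^m/(2^{m+1}-1)$, and convergence can fail for a semi-algebraic function with $m=1$.

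For bounded sequences with growing memory we obtain an exact series criterion. It shows that bounded runs of nonmonotone gradient, forward-backward and Gauss-Seidel methods converge when $m_k=o(\log k)$, on semi-algebraic problems whose smooth part has a locally Lipschitz gradient. For variable metric gradient methods this growth condition is also necessary, even on polynomials.

**Mathematics Subject Classification:** 49M37, 65K05, 90C26, 90C30.

**Keywords:** Nonmonotone descent, Kurdyka-Łojasiewicz inequality, relative error, finite length, semi-algebraic optimization.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $a,b>0$. This article concerns sequences $(x^k)$ such that, for every $k\in\mathbb N$,

– $f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\max\{f(x^i):k-m_k\le i\le k\}$;

– some $w^{k+1}\in\partial f(x^{k+1})$ satisfies $\|w^{k+1}\|\le b\|x^{k+1}-x^k\|$.

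We call $(m_k)$ the *memory*. For $m_k=0$, Attouch, Bolte and Svaiter [1, Theorem 2.9] proved that such a sequence has finite length if it has a cluster point at which a continuity condition and the Kurdyka-Łojasiewicz (KL) inequality hold. Positive memory is the acceptance rule of Grippo, Lampariello and Lucidi [8]. It is the usual safeguard for spectral stepsizes [14, 16], and a longer memory lets more trial steps pass.

The theorem of [1] has been extended to variable parameters, merit functions and additive errors [2, 7, 10, 13, 17]. The rule of [8] is harder to treat, because the maximum may stay constant while the iterates take long steps. For fixed memory, Yang [18] obtained rates for the values of a proximal gradient method. Qian and Pan [11] proved finite length under an additional summability condition on the sequence. Qian, Tao, Pan and Qi [12] replaced that condition by a control of the intermediate values, available for instance under prox-regularity. See also [20] for proximal gradient methods with locally Lipschitz gradients, and [19] for another nonmonotone framework.

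To our knowledge, two questions have remained open. Do the two conditions above suffice for a continuous semi-algebraic function? How fast may the memory grow?

Both answers depend on how much one step can raise the objective. Suppose that a step of length $d$ raises it by at most $cd^\alpha$, and that the continuity conditions of Section 2.2 hold. We prove the following.

– If $m_k\le m$, the length is finite whenever the desingularizing function $\varphi$ at the cluster point satisfies
$$\int_0\varphi'(s)^{\,2-(\alpha/2)^m}\,ds<+\infty \tag{1}$$
(Theorem 2.4). For $m=0$ this is [1, Theorem 2.9]. The test is sharp for every $\varphi$ (Corollary 2.8).

– For bounded sequences with growing memory, a series built from the data decides whether convergence is guaranteed (Theorem 2.7, whose necessity part assumes $a<b$). For power functions $\varphi$ it gives explicit thresholds (Corollary 2.9).

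– The first question has a negative answer. An inexact proximal method with $m=1$ can fail to converge on the function $|t|^3-\min\{\max(z,0),\rho^2\}$ of $(t,\rho,z,y)\in\mathbb R^4$ (Theorem 4.1).

– Bounded runs of the variable metric gradient method converge on all real analytic functions if and only if $m_k=o(\log k)$ (Theorem 3.1).

The case of bounded memory with $\alpha=2$, where (1) always holds, is essentially known [12, 20]. Our proofs also use three earlier ideas: backward induction from a maximal value [8], the use of the KL inequality at these maximal values [11, 12, 18], and comparison with a scalar worst-case sequence [5]. We add an estimate of the amplification produced by the backward induction, and constructions that attain it.

Section 2 contains the abstract results. Sections 3, 4 and 5 treat gradient, proximal and splitting methods.

## 2 An abstract convergence result for nonmonotone descent methods

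We write $u\asymp v$ when $u/v$ stays between two positive constants.

### 2.1 Subgradients and the Kurdyka-Łojasiewicz inequality

The symbol $\partial f$ stands for the limiting subdifferential [15], and $x$ is *critical* if $0\in\partial f(x)$. If $x^k\to x$, $f(x^k)\to f(x)\in\mathbb R$ and $\operatorname{dist}(0,\partial f(x^k))\to0$, then $x$ is critical.

**Definition 2.1.** Let $\varphi:[0,\eta)\to\mathbb R_+$ be continuous and concave, with $\varphi(0)=0$, and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$. We say that $\varphi$ *desingularizes* $f$ at $x^*\in\operatorname{dom}\partial f$ if there are an open set $U\ni x^*$ and $\eta'\in(0,\eta]$ such that
$$\varphi'(f(x)-f(x^*))\operatorname{dist}(0,\partial f(x))\ge1\quad\text{for }x\in U,\ \ 0<f(x)-f(x^*)<\eta'. \tag{2}$$
If one can take $\varphi(s)=Cs^{1-\theta}$, then $f$ has *exponent* $\theta$ at $x^*$.

An exponent can always be increased, so we take $\theta\in[\frac12,1)$. Real analytic functions and proper lower semicontinuous semi-algebraic functions have an exponent at each point of $\operatorname{dom}\partial f$ [4, 9].

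### 2.2 Assumptions and a basic estimate

A *memory* is a sequence of integers with $m_0=0$, $m_{k+1}-m_k\in\{0,1\}$ and $k-m_k\to\infty$. *Fixed memory* $m$ means $m_k=\min(k,m)$. The *window* at $k$ is $\{k-m_k,\dots,k\}$. For a sequence with $x^0\in\operatorname{dom}f$, put
$$d_k=\|x^k-x^{k-1}\|,\qquad M_k=\max_{k-m_k\le i\le k}f(x^i).$$
Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, concave and nondecreasing, with $\omega(0)=0$. The first three conditions below are required for all $k\ge1$.

**H0.** (*Limited increase*). $f(x^k)\le f(x^{k-1})+\omega(d_k^2)$.

**H1.** (*Nonmonotone decrease*). $f(x^k)+ad_k^2\le M_{k-1}$.

**H2.** (*Relative error*). There is $w^k\in\partial f(x^k)$ with $\|w^k\|\le bd_k$.

**H3.** (*Continuity*). Some subsequence satisfies $x^{k}\to\tilde x$ and $f(x^k)\to f(\tilde x)$.

For growing memory, H3 is replaced by the following condition.

**H3′.** The sequence is bounded, and $f(x^k)\to f(x)$ along every subsequence on which $x^k\to x$ and $d_k\to0$.

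We write H0($\alpha$) when $\omega(u)=cu^{\alpha/2}$, with $c>0$ and $\alpha\in(0,2]$. A method that uses shorter windows also satisfies H1, so $(m_k)$ need only be an upper bound for the memory actually used.

**Remark 2.2.** (a) If $m_k=0$ for all $k$, then H1 implies H0.

(b) If $f$ is $\alpha$-Hölder continuous on bounded subsets of its domain, bounded sequences in that domain satisfy H0($\alpha$). A continuous semi-algebraic function on a compact set is Hölder continuous, by the Łojasiewicz inequality [3, Section 2.6].

(c) If $f+\frac\rho2\|\cdot\|^2$ is convex, then H2 and the subgradient inequality at $x^k$ give H0(2) with $c=b+\rho/2$. Splitting methods satisfy H0(2) without any regularity of the nonsmooth terms (Section 5).

(d) If $f$ is continuous on its domain, a bounded sequence satisfying H1 satisfies H3 and H3′. Indeed $f(x^k)\le f(x^0)$, so its cluster points lie in $\operatorname{dom}f$.

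We divide the iterations into *epochs*. Set $k_0=0$, and let $k_j$ be the first $k$ with $k-m_k=k_{j-1}+1$. Put
$$I_j=\{k_{j-1}+1,\dots,k_j\},\qquad n_j=k_j-k_{j-1}=m_{k_j}+1 .$$
Thus $I_j$ is the window at $k_j$, and $(n_j)$ is nondecreasing. By minimality of $k_j$,
$$\text{for }k\in I_j,\text{ the window at }k-1\text{ contains }k_{j-1}. \tag{3}$$

Writing $T^i$ for the $i$-th iterate of $T$, define
$$T(u)=u+\omega(u/a),\qquad A_N(u)=\sum_{i=0}^{N-1}\sqrt{T^i(u)} .$$
Each $A_N$ is concave and nondecreasing and vanishes at $0$, so it is subadditive. Since $T^{i+1}\ge T^i$, we also have $A_N+A_{N'}\le A_{N+N'}$.

Under H0(2), $T^i(u)=(1+c/a)^iu$. Under H0($\alpha$) with $\alpha<2$, put $c'=ca^{-\alpha/2}$. Then $T(u)\ge c'u^{\alpha/2}$, and $T(u)\le(1+c')u^{\alpha/2}$ for $u\le1$. Induction gives
$$c_-u^{(\alpha/2)^i}\le T^i(u)\le c_+u^{(\alpha/2)^i}, \tag{4}$$
with $c_-=\min(1,c')^{2/(2-\alpha)}$ and $c_+=(1+c')^{2/(2-\alpha)}$. The upper bound is valid whenever it is at most $1$. In both cases, for fixed $m$,
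$$A_{m+1}(u)\asymp u^{q/2}\ \text{ as }u\downarrow0,\qquad q=(\alpha/2)^m. \tag{5}$$

Under H1 the sequence $(M_k)$ is nonincreasing, because $k-m_k$ is nondecreasing. Set
$$f^*=\lim_k M_k,\qquad W_j=M_{k_j},\qquad\Delta_j=W_{j-1}-W_j,$$
and choose $\pi_j\in I_j$ with $f(x^{\pi_j})=W_j$.

**Lemma 2.3.** *Under H0, H1 and H2, for every $j\ge1$,*
$$\operatorname{dist}(0,\partial f(x^{\pi_j}))^2\le\frac{b^2}{a}\Delta_j, \tag{6}$$
$$\sqrt a\sum_{k\in I_j}d_k\le\sum_{k\in I_j}\sqrt{W_{j-1}-f(x^k)}\le2A_{n_{j+1}}(\Delta_j)+2A_{n_{j+2}}(\Delta_{j+1}). \tag{7}$$

*Proof.* For $k>k_{j-1}$ put $G_k=W_{j-1}-f(x^k)$. By H1, $ad_k^2\le G_k$. This is the first inequality of (7), and with H2 at $k=\pi_j$ it gives (6). By H0,
$$G_k\le G_{k+1}+\omega(d_{k+1}^2)\le T(G_{k+1}).$$

Let $N=n_{j+1}$ and $k\in I_j$. Since $k+N-1<k_{j+1}$, the window at $k+N-1$ lies in $\{k,\dots,k+N-1\}$, and $M_{k+N-1}\ge W_{j+1}$. So there is a first index $l(k)\ge k$ with $f(x^{l(k)})\ge W_{j+1}$, and $l(k)-k\le N-1$. With $u=\Delta_j+\Delta_{j+1}$ we have $G_{l(k)}\le u$, hence
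$$G_k\le T^{\,l(k)-k}(u).$$

Split $I_j$ into the maximal intervals on which $l$ is constant. An interval on which $l\le k_j$ ends at $l$. If it has $\nu$ elements, it contributes at most $A_\nu(u)$ to $\sum\sqrt{G_k}$. Together these intervals contribute at most $A_{n_j}(u)\le A_N(u)$.

At most one interval has $l>k_j$. Its exponents $l-k$ are distinct and smaller than $N$, so it contributes at most $A_N(u)$. Subadditivity of $A_N$ and $N\le n_{j+2}$ now give (7). □

Given $\varphi$, define the nondecreasing function
$$D(s)=\frac{a}{b^2\varphi'(s)^2}\quad(0<s<\eta),\qquad D(0)=0.$$
When $f^*$ is finite, put $V_j=W_j-f^*$. If $V_j=0$, or if (2) applies to $x^{\pi_j}$ with $f(x^*)=f^*$, then (6) yields
$$V_{j-1}-V_j=\Delta_j\ge D(V_j). \tag{8}$$

### 2.3 Bounded memory

**Theorem 2.4 (Convergence to a critical point).** *Let $(x^k)$ satisfy H0($\alpha$), H1, H2 and H3, with $m_k\le m$ for all $k$. Suppose that $\varphi$ desingularizes $f$ at the point $\tilde x$ of H3, and that the integral (1) converges at $0$. Then $\sum_kd_k<\infty$, the sequence converges to $\tilde x$, and $\tilde x$ is critical.*

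*Proof.* We may enlarge the memory to $\min(k,m)$, so that $n_j=m+1$. By H3, $f^*\ge f(\tilde x)>-\infty$, and so $\Delta_j\to0$. Then (7) gives $d_k\to0$ and $f(x^k)\to f^*$. Hence $f(\tilde x)=f^*$, and $\tilde x$ is critical by H2. By (5) and (7), there is $C$ such that, for large $j$,
$$L_j:=\sum_{k\in I_j}d_k\le C\big(\Delta_j^{q/2}+\Delta_{j+1}^{q/2}\big). \tag{9}$$

By (1), the function
$$\Theta(v)=\int_0^vD(s/2)^{q/2-1}ds+\frac{v^{q/2}}{1-2^{-q/2}}$$
is finite on $[0,\eta)$ and tends to $0$ with $v$. Let $U,\eta'$ be as in (2). We claim that
$$\Delta_j^{q/2}\le\Theta(V_{j-1})-\Theta(V_j)\quad\text{if }x^{\pi_j}\in U\text{ and }V_{j-1}<\eta'. \tag{10}$$
If $V_j\le V_{j-1}/2$, the second term of $\Theta$ drops by at least $V_{j-1}^{q/2}\ge\Delta_j^{q/2}$. Otherwise $V_j>0$, and (8) gives $\Delta_j\ge D(s/2)>0$ for $s\in[V_j,V_{j-1}]$. The first term then drops by at least $\Delta_j\cdot\Delta_j^{q/2-1}$. This proves (10).

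Take $\rho>0$ with $B(\tilde x,2\rho)\subset U$. Choose $J$ such that $I_J$ contains an index $k$ with $\|x^k-\tilde x\|<\rho$, and so large that (9) holds for $j\ge J$, $V_{J-1}<\eta'$, and
$$2C\big(\Theta(V_J)+3V_{J-1}^{q/2}\big)<\rho .$$
Let $N>J$, and suppose that $x^{\pi_j}\in U$ for $J<j<N$. Use (10) for these indices, and $\Delta_j\le V_{J-1}$ for $j=J,N,N+1$. This gives
$$\sum_{j=J}^NL_j\le2C\sum_{j=J}^{N+1}\Delta_j^{q/2}<\rho,$$
so $x^{\pi_N}\in U$. By induction the bound holds for every $N>J$. The length is therefore finite, and the limit is the cluster point $\tilde x$. □

For $m=0$, condition H0 is automatic and (1) reads $\int_0\varphi'<\infty$, which always holds. Theorem 2.4 thus contains [1, Theorem 2.9].

### 2.4 Growing memory: an exact criterion

Let $\Omega$ be the set of cluster points of the subsequence indexed by $\{k:f(x^k)\ge f^*\}$.

**Lemma 2.5.** *Under H1, H2 and H3′, the value $f^*$ is finite, and $\Omega$ is a nonempty compact set of critical points on which $f=f^*$.*

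*Proof.* By lower semicontinuity, $f$ is bounded below on bounded sets, so $f^*$ is finite. The subsequence is bounded and contains every $x^{\pi_j}$. Along it, $f^*\le f(x^k)\le M_{k-1}-ad_k^2$, so $f(x^k)\to f^*$ and $d_k\to0$. Now apply H3′ and H2. □

As in [6, Lemma 6], a finite covering of $\Omega$ makes the KL inequality uniform. In particular, if $f$ has exponent $\theta$ at each point of $\Omega$, a single function $Cs^{1-\theta}$ works on all of $\Omega$. If the exponent depends on the point, the largest one in the covering works.

From now on assume $\varphi'(0^+)=+\infty$, which can be arranged by adding $\sqrt s$. Then $s\mapsto s+D(s)$ is continuous and strictly increasing on $[0,\eta)$. Fix $r_0\in(0,\eta)$ and define positive numbers $r_j,u_j$ by
$$r_{j-1}=r_j+D(r_j),\qquad u_j=D(r_j)\qquad(j\ge1). \tag{11}$$
Both sequences are nonincreasing and tend to $0$. Our criterion is
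$$\sum_{j\ge1}A_{n_{j+s}}(u_j)<+\infty\qquad\text{for every }s\in\mathbb N. \tag{S}$$

The counterexamples use two elementary facts.

**Lemma 2.6.** *Let $v_j>0$ and $\sum v_j=\infty$.*

*(a) There are $\lambda_j\in(0,1]$ with $\lambda_jv_j\to0$ and $\sum\lambda_jv_j=\infty$.*

*(b) If $v_j\to0$, there is a bounded real sequence with $|y_j-y_{j-1}|=v_j$ whose cluster set is $[0,1]$.*

*Proof.* For (a), put $\hat v_j=\min(v_j,1)$ and $\lambda_jv_j=\hat v_j/(1+\hat v_1+\dots+\hat v_j)$. The series diverges by the Abel-Dini theorem. For (b), start at $0$, move right until passing $1$, then left until passing $0$, and repeat. □

**Theorem 2.7 (Exact criterion).** *Fix $a,b,\omega$, a memory $(m_k)$, and $\varphi$ with $\varphi'(0^+)=\infty$.*

*(a) Suppose that (S) holds. If $(x^k)$ satisfies H0, H1, H2 and H3′, and $\varphi$ desingularizes $f$ at every point of $\Omega$, then $(x^k)$ has finite length and converges to a critical point.*

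*(b) Suppose that (S) fails and $a<b$. Then there are a continuous function $f:\mathbb R^3\to\mathbb R$, desingularized by $\varphi$ at each critical point, and a sequence satisfying H0, H1, H2, H3 and H3′ with the given data, whose cluster set is a segment of length one.*

*Proof.* (a) Cover $\Omega$ by finitely many of the sets $U$ in (2). Their union contains $x^{\pi_j}$ for large $j$. So there is $J$ such that $V_J\le r_0$ and (8) holds for $j>J$. Comparing (8) with (11), induction gives $V_{J+j}\le r_j$ for all $j\ge0$.

Put $B_j=A_{n_{J+j+1}}$ and $\varrho_j=B_j(u_j)/u_j$, with $\varrho_0=0$. The sequence $(\varrho_j)$ is nondecreasing, because $B_j\le B_{j+1}$, $u_{j+1}\le u_j$, and $B_j(u)/u$ is nonincreasing in $u$. Exchanging sums of nonnegative terms, we get
$$\sum_{j\ge1}\varrho_j\Delta_{J+j}=\sum_{j\ge1}(\varrho_j-\varrho_{j-1})V_{J+j-1}\le\sum_{j\ge1}(\varrho_j-\varrho_{j-1})r_{j-1}=\sum_{j\ge1}B_j(u_j).$$
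Moreover $B_j(v)\le B_j(u_j)+\varrho_jv$ for all $v\ge0$. Hence (7) yields
$$\sqrt a\sum_{k>k_J}d_k\le4\sum_{j\ge1}B_j(\Delta_{J+j})\le8\sum_{j\ge1}B_j(u_j)<\infty.$$
The limit belongs to $\Omega$, so it is critical.

(b) Suppose that the series diverges for some $s$. Replace $\varphi$ on $[r_0,\infty)$ by its tangent line, continue (11) backwards for $s$ steps, and renumber. We may thus assume that $\eta=\infty$ and $\sum_jA_{n_j}(u_j)=\infty$.

*Step lengths.* Apply Lemma 2.6(a) to $v_j=A_{n_j}(u_j)$. For $k\in I_j$ define
$$G_k=\max\{u_j,\ \lambda_j^2\,T^{\,k_j-k}(u_j)\},\qquad d_k=\sqrt{G_k/a}.$$
Then $G_{k_j}=u_j$, $d_k\to0$ and $\sum d_k=\infty$. Concavity gives $\lambda_j^2T(v)\le T(\lambda_j^2v)$, so
$$G_{k-1}\le T(G_k)\quad\text{if }k-1,k\in I_j. \tag{12}$$

*The sequence.* Put $t_0=\varphi(r_0)$, and $t_k=\varphi(r_j)$ for $k\in I_j$. For $k\in I_j$, concavity and (11) give
$$|t_k-t_{k-1}|\le\varphi'(r_j)u_j=\frac ab\sqrt{u_j/a}\le\frac ab\,d_k .$$
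Let $\epsilon=(1-a/b)/2$, $e_k=\min\{2^{-k},\epsilon d_k\}$ and $z_k=\sum_{i>k}e_i$. Thus $z_k$ decreases strictly to $0$. The numbers
$$\ell_k=\big(d_k^2-|t_k-t_{k-1}|^2-e_k^2\big)^{1/2}$$
lie in $[\epsilon d_k,d_k]$. Lemma 2.6(b) provides $(y_k)$ with increments $\pm\ell_k$. The bounded sequence $x^k=(t_k,z_k,y_k)$ has step lengths $d_k$ and cluster set $\{(0,0)\}\times[0,1]$.

*The function.* For $k\in I_j$ put $h_k=G_k-u_j\ge0$, and put $h_0=0$. Choose pairwise disjoint closed intervals in $(0,\infty)$ centred at the points $z_k$. Let $H$ equal $h_k$ on the $k$-th interval, be affine between consecutive intervals, and vanish outside $(0,z_0)$. Then $H\ge0$, and $H$ is continuous because $h_k\to0$. With $\psi=\varphi^{-1}$, define
$$f(t,z,y)=\psi(|t|)-H(z).$$
The first term is $C^1$, so the first component of every subgradient has modulus $\psi'(|t|)$. If $f(x)>0$, then $f(x)\le\psi(|t|)$ and
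$$\varphi'(f(x))\operatorname{dist}(0,\partial f(x))\ge\varphi'(\psi(|t|))\,\psi'(|t|)=1 .$$
This proves (2) at the critical points of value $0$.

Any other critical point has the form $(0,\bar z,\bar y)$ with $\bar z>0$, and $H$ is locally affine on each side of $\bar z$. At nearby points with $H(z)=H(\bar z)$, the same computation applies. At the other nearby points the gradient is bounded away from zero, and (2) follows from $\varphi'(0^+)=\infty$.

*Verification.* For $k\in I_j$ we have $f(x^k)=r_{j-1}-G_k$ and $f(x^{k_{j-1}})=r_{j-1}$. So H1 follows from (3). The first step of an epoch lowers $f$. By (12), any other step raises it by at most $\omega(G_k/a)=\omega(d_k^2)$, which proves H0. Finally, $f$ is $C^1$ near $x^k$, with
$$\|\nabla f(x^k)\|=1/\varphi'(r_j)=b\sqrt{u_j/a}\le bd_k .$$
This is H2. Conditions H3 and H3′ hold by continuity. □

**Corollary 2.8 (Sharpness of the integral test).** *Let $a<b$, $\omega(u)=cu^{\alpha/2}$ and $m_k=\min(k,m)$. If the integral (1) diverges at $0$, the conclusion of Theorem 2.7(b) holds.*

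*Proof.* Divergence forces $\varphi'(0^+)=\infty$. Since $D$ is nondecreasing,
$$\int_{r_j}^{r_{j-1}}D(s)^{q/2-1}ds\le u_j^{q/2}.$$
Thus $\sum u_j^{q/2}=\infty$, and (S) fails by (5). □

### 2.5 Thresholds for Łojasiewicz exponents

Put
$$\mu=\limsup_{k\to\infty}\frac{m_k}{\log k},\qquad \kappa=\frac{2(1-\theta)}{(2\theta-1)\log(1+c/a)}\quad(\theta>\tfrac12).$$

**Corollary 2.9.** *For $\omega(u)=cu^{\alpha/2}$ and $\varphi(s)=Cs^{1-\theta}$, criterion (S) behaves as follows.*

| Case | (S) holds if | (S) fails if |
|---|---|---|
| (i) $\alpha<2$, $\theta>\frac12$ | $m=\sup m_k<\infty$ and $(\alpha/2)^m>2-1/\theta$ | otherwise |
| (ii) $\alpha<2$, $\theta=\frac12$ | $\mu<1/\log(2/\alpha)$ | $\mu>1/\log(2/\alpha)$ |
| (iii) $\alpha=2$, $\theta>\frac12$ | $\mu<\kappa$ | $\mu>\kappa$ |
| (iv) $\alpha=2$, $\theta=\frac12$ | $m_k=o(\sqrt k)$ | $\liminf m_k/\sqrt k>0$ and $b$ is large enough |

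*Consequently, if $f$ has exponent $\theta$ at its critical points, the conditions in the middle column imply finite length for every sequence satisfying H0($\alpha$), H1, H2 and H3′. If $\alpha=2$ and $m_k=o(\log k)$, it suffices that $f$ have some exponent at each critical point.*

*Proof.* We first translate the assumptions into epochs. If $k\in I_j$, then $k\ge j$ and $m_k<n_j$. If $\mu<\infty$, then $j\le k_j\le jn_j=O(j\log k_j)$, so $\log k_j\sim\log j$. Together these facts give
$$\limsup_j n_j/\log j=\mu. \tag{13}$$
If $m_k=o(\sqrt k)$, then $n_j=o(\sqrt{jn_j})$, that is, $n_j=o(j)$. If $m_k\ge\epsilon\sqrt k$ for large $k$, then $\sqrt{k_j}-\sqrt{k_{j-1}}\ge n_j/(2\sqrt{k_j})\ge\epsilon/2$ for large $j$. Hence
$$\liminf_k m_k/\sqrt k>0\ \Longrightarrow\ \liminf_j n_j/j>0. \tag{14}$$

Next, for $\Gamma>1$ and $\sigma>0$,
$$\sum_j\Gamma^{n_j}j^{-1-\sigma}\ \text{ converges if }\mu\log\Gamma<\sigma\text{ and diverges if }\mu\log\Gamma>\sigma. \tag{15}$$
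Convergence follows from (13). In the second case the tail starting at $j$ is at least $\Gamma^{n_j}j^{-\sigma}/\sigma$, which does not tend to $0$.

Now $D(s)=\nu s^{2\theta}$, with $\nu=a/(bC(1-\theta))^2$. If $\theta=\frac12$, then $u_j\asymp(1+\nu)^{-j}$. If $\theta>\frac12$, then $r_j^{1-2\theta}-r_{j-1}^{1-2\theta}\to(2\theta-1)\nu$, and therefore
$$\sqrt{u_j}\asymp j^{-1-\sigma},\qquad\sigma=\frac{1-\theta}{2\theta-1}.$$
In both cases $u_{j+1}\asymp u_j$. By concavity of the $A_N$, it is enough to test (S) with $s=0$.

(i) For bounded memory, (5) reduces (S) to $q(1+\sigma)>1$, that is, $q>2-1/\theta$. This fails for large $m$. Since $A_N$ increases with $N$, (S) fails for every unbounded memory.

(ii) Below the threshold, (13) gives $(\alpha/2)^{n_j}\ge j^{\epsilon-1}$ for some $\epsilon>0$ and all large $j$. By (4), $A_{n_j}(u_j)=O(e^{-\epsilon'j^\epsilon}\log j)$ for some $\epsilon'>0$, which is summable. Above the threshold, $(\alpha/2)^{n_j-1}\le1/j$ infinitely often. For large such $j$, $T^{n_j-1}(u_j)\ge c_-u_j^{1/j}$, which stays away from $0$.

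(iii) Here $A_N(u)\asymp\Gamma^N\sqrt u$ with $\Gamma=\sqrt{1+c/a}$, and (15) applies.

(iv) The series is comparable to $\sum\Gamma^{n_j}(1+\nu)^{-j/2}$. It converges if $n_j=o(j)$. Under the hypothesis of (14), it diverges once $\nu$ is small enough.

The last assertions follow from Theorem 2.7(a) and the comment after Lemma 2.5, since the middle column does not involve $C$. □

## 3 Nonmonotone gradient methods

Let $f:\mathbb R^n\to\mathbb R$ be $C^1$ with locally Lipschitz gradient.

**Algorithm 1** Fix a memory, $\beta\in(0,1)$ and $0<\underline\lambda\le\overline\lambda$. For $k\ge1$, choose a symmetric matrix $P_k$ with eigenvalues in $[\underline\lambda,\overline\lambda]$ such that
$$x^k=x^{k-1}-P_k\nabla f(x^{k-1}),\qquad f(x^k)\le M_{k-1}+\beta\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle .$$

**Theorem 3.1 (Logarithmic threshold).** *(a) If $f$ is real analytic or semi-algebraic and $m_k=o(\log k)$, every bounded run of Algorithm 1 has finite length and converges to a critical point. If $f$ has exponent $\frac12$ at its critical points, $m_k=o(\sqrt k)$ suffices.*

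*(b) If $m_k$ is not $o(\log k)$, there are an even integer $p$ and parameters $\beta,\underline\lambda,\overline\lambda$ for which Algorithm 1 has a bounded nonconvergent run on*
$$f(t,\xi,\zeta,y)=t^p+\xi\zeta .$$
*If $\liminf m_k/\sqrt k>0$, one can take $p=2$, in which case $f$ has exponent $\frac12$.*

*Proof.* (a) Let $L>0$ be a Lipschitz constant of $\nabla f$ on a ball containing the run. Then H1 holds with $a=\beta/\overline\lambda$, and H2 with $b=L+1/\underline\lambda$. Since $\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle\le0$, the descent lemma gives H0(2) with $c=L/2$. Apply Corollary 2.9.

(b) For even $p\ge2$ and $0<\gamma\le1/(2p)$, define
$$\tau_0=1,\qquad\delta_j=\gamma\tau_j^{p-1},\qquad\tau_{j+1}=\tau_j-\delta_j .$$
Then $\frac12\le\delta_j/\delta_{j-1}\le1$, and
$$\tau_{j-1}^p-\tau_j^p\ge\tau_{j-1}^{p-1}\delta_{j-1}\ge\delta_{j-1}^2. \tag{16}$$

Put $v_j=2^{\lfloor n_j/2\rfloor}\delta_j$. For $p>2$ we have $\tau_{j+1}^{2-p}-\tau_j^{2-p}\to(p-2)\gamma$, so $\delta_j\asymp j^{-1-1/(p-2)}$. Since $\mu>0$, (15) gives $\sum v_j=\infty$ for large $p$. For $p=2$ we have $\delta_j=\gamma(1-\gamma)^j$, and under the hypothesis of (14), $\sum v_j=\infty$ for small $\gamma$. Fix such $p$ and $\gamma$, and take $\lambda_j$ from Lemma 2.6(a).

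Set $t_0=1$ and $s_0=\delta_0$. For $k\in I_j$, set
$$t_k=\tau_j,\qquad s_k=\delta_j\max\big\{1,\ \lambda_j2^{\min(k-k_{j-1},\,k_j-k)}\big\}.$$
Then $s_{k_j}=\delta_j$, $\frac12\le s_k/s_{k-1}\le2$, $s_k\to0$ and $\sum s_k=\infty$. Let
$$(\xi_k,\zeta_k)=s_k(1,-\tfrac18)\ \text{ for even }k,\qquad(\xi_k,\zeta_k)=s_k(\tfrac18,-1)\ \text{ for odd }k.$$
Take $(y_k)$ from Lemma 2.6(b), with increments $\pm s_k$. The sequence $x^k=(t_k,\xi_k,\zeta_k,y_k)$ is bounded and does not converge.

Write $g=\nabla f(x^{k-1})$ and $v=x^{k-1}-x^k$. By construction $\|g\|,\|v\|\le Cs_{k-1}$, with $C\ge1$ independent of $k$. Since $t_k\le t_{k-1}$,
$$\langle g,v\rangle\ge\tfrac{65}{64}s_{k-1}s_k-\tfrac14s_{k-1}^2\ge\tfrac14s_{k-1}^2 .$$
The symmetric matrix
$$P_k=I-\frac{gg^T}{\|g\|^2}+\frac{vv^T}{\langle g,v\rangle}$$
is positive definite and satisfies $P_kg=v$. It depends continuously on $(g,v)/s_{k-1}$, which lies in the compact set defined by the preceding bounds. Its eigenvalues therefore lie in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$.

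For $k\in I_j$, (3) and (16) give
$$M_{k-1}\ge\tau_{j-1}^p-\tfrac18\delta_{j-1}^2\ge\tau_j^p=f(x^k)+\tfrac18s_k^2\ge f(x^k)+\frac{\langle g,v\rangle}{32C^2}.$$
So every step is accepted with $\beta=1/(32C^2)$. Finally, for $p=2$ we have $|f|\le\frac12\|\nabla f\|^2$, which gives exponent $\frac12$. □

## 4 Nonmonotone inexact proximal algorithm

We keep the error criterion of [1, Algorithm 2] and relax its decrease test.

**Algorithm 2** Fix $m\ge1$, $a>0$, $\sigma\in(0,1)$ and $0<\underline\lambda\le\overline\lambda$, and use fixed memory $m$. For $k\ge1$, find $\lambda_k\in[\underline\lambda,\overline\lambda]$, $x^k$ and $w^k\in\partial f(x^k)$ such that H1 holds and
$$\|\lambda_kw^k+x^k-x^{k-1}\|^2\le\sigma\big(\|\lambda_kw^k\|^2+d_k^2\big). \tag{17}$$

**Theorem 4.1 (Critical exponent).** *Let $\alpha\in(0,1]$ and $\theta^*=1/(2-(\alpha/2)^m)$.*

*(a) Let $f$ be proper, lower semicontinuous and $\alpha$-Hölder continuous on bounded subsets of its domain. If $f$ has an exponent $\theta<\theta^*$ at some cluster point of a bounded run of Algorithm 2, then the run has finite length and converges to a critical point.*

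*(b) There is a locally $\alpha$-Hölder function on $\mathbb R^{2m+2}$, semi-algebraic if $\alpha$ is rational, with the following property. For suitable $a$ and $\sigma$, Algorithm 2 with $\lambda_k=1$ has a bounded nonconvergent run, and the function has exponent $\theta^*$ at every cluster point.*

*Proof.* (a) Expanding (17) gives $(1-\sigma)\|\lambda_kw^k\|^2\le2\|\lambda_kw^k\|d_k$, hence H2. Remark 2.2 gives H0($\alpha$) and H3. For $\varphi(s)=Cs^{1-\theta}$, condition (1) means $\theta<\theta^*$. Apply Theorem 2.4.

(b) Put $B=(2/\alpha)^m\ge2$ and $p=(2B-1)/(B-1)$, so that $1-1/p=\theta^*$. For $t,y\in\mathbb R$ and $\rho,z\in\mathbb R^m$, define
$$f(t,\rho,z,y)=|t|^p-\sum_{l=1}^m\min\{\max(z_l,0)^\alpha,\ \rho_l^2\}.$$
Where $f>0$, we have $\operatorname{dist}(0,\partial f)\ge p|t|^{p-1}\ge pf^{\theta^*}$. So $f$ has exponent $\theta^*$ at its critical points of value $0$.

For $j\ge1$ and $0\le i\le m$, set
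$$\tau_j=j^{1-B},\qquad\delta_{j,i}=j^{-(2/\alpha)^{m-i}}.$$
Then $\tau_j^{p-1}=\delta_{j,0}\le\dots\le\delta_{j,m}=1/j$ and $\delta_{j,i-1}^\alpha=\delta_{j,i}^2$. For $j\ge2$ we have $\delta_{j-1,i}\le2^B\delta_{j,i}$, and the mean value theorem gives
$$\delta_{j,0}\le\tau_{j-1}-\tau_j\le B\delta_{j-1,0},\qquad\tau_{j-1}^p-\tau_j^p\ge\delta_{j,0}^2. \tag{18}$$

Start from $t=1$, $\rho_l=z_l=-1$ and $y=0$. For each $j=2,3,\dots$, perform $m+1$ steps, labelled $i=m,m-1,\dots,0$.

– Step $i\ge1$ sets $\rho_i=(-1)^j\delta_{j,i}$, $z_i=2\delta_{j,i-1}$, and $z_l=-\delta_{j,0}$ for $l\ne i$.

– Step $0$ sets $t=\tau_j$, and $z_l=-\delta_{j,0}$ for all $l$.

At step $i$ the coordinate $y$ also moves by $\pm\delta_{j,i}$, with signs chosen by Lemma 2.6(b). This is possible because $\sum_j\delta_{j,m}=\infty$. All other coordinates are left unchanged. The resulting sequence is bounded, with cluster set $\{0\}\times[0,1]$.

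Let $x^k$ be produced by step $i$ of round $j$. Near $x^k$, the function $f$ equals $|t|^p-\rho_i^2$ if $i\ge1$, and $|t|^p$ if $i=0$. Put $w^k=\nabla f(x^k)$. Before and after the step, all the coordinates $z_l$ are $O(\delta_{j,i})$. Hence, for a constant $C>1$,
$$d_k\le C\delta_{j,i},\qquad\|w^k\|\le C\delta_{j,i}.$$
For $i\ge1$ the step reverses the sign of $\rho_i$ and does not move $t$. Using this, or (18) when $i=0$, we find
$$\langle w^k,x^k-x^{k-1}\rangle\le-\delta_{j,i}^2 .$$
Thus (17) holds with $\lambda_k=1$ and $\sigma=1-C^{-2}$.

The window at $k-1$ contains the point from which round $j$ started, whose value is $\tau_{j-1}^p$. Moreover $f(x^k)\le\tau_{j-1}^p-\delta_{j,i}^2$, with equality for $i\ge1$ and by (18) for $i=0$. So H1 holds with $a=C^{-2}$. Since $f(x^k)\to0$ and $w^k\to0$, all cluster points are critical with value $0$. □

For locally Lipschitz functions, the critical exponent is therefore $\frac23$ for $m=1$ and $\frac47$ for $m=2$, and it tends to $\frac12$ as $m\to\infty$.

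## 5 Nonmonotone forward-backward and Gauss-Seidel methods

Consider
$$f(x)=Q(x_1,\dots,x_N)+\sum_{i=1}^Nf_i(x_i),$$
where $Q$ is $C^1$ with locally Lipschitz gradient and each $f_i$ is proper and lower semicontinuous.

**Algorithm 3** Fix a memory, $a>0$, $0<\underline\gamma\le\overline\gamma$ and $x^0\in\operatorname{dom}f$. For $k\ge1$ and $i=1,\dots,N$, put $g_i^k=\nabla_iQ(x_1^k,\dots,x_{i-1}^k,x_i^{k-1},\dots,x_N^{k-1})$ and take
$$x_i^k\in\operatorname*{argmin}_v\Big\{f_i(v)+\langle g_i^k,v-x_i^{k-1}\rangle+\frac1{2\gamma_i^k}\|v-x_i^{k-1}\|^2\Big\}. \tag{19}$$
The stepsizes $\gamma_i^k\in[\underline\gamma,\overline\gamma]$ are subject only to the requirement that H1 hold.

For $N=1$ this is the nonmonotone forward-backward method. For $N\ge2$ it is a nonmonotone form of the linearized Gauss-Seidel method of [6].

**Theorem 5.1.** *Suppose that $f$ is semi-algebraic and $m_k=o(\log k)$, or that $f$ has exponent $\frac12$ at its critical points and $m_k=o(\sqrt k)$. Then every bounded run of Algorithm 3 has finite length and converges to a critical point.*

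*Proof.* Let $L>0$ be a Lipschitz constant of $\nabla Q$ on a product of balls containing the run. Compare $x_i^k$ with $v=x_i^{k-1}$ in (19), apply the descent lemma to block $i$, and sum over $i$. This gives H0(2) with $c=L/2$.

The optimality conditions of (19) show that the vector with blocks
$$\frac{x_i^{k-1}-x_i^k}{\gamma_i^k}-g_i^k+\nabla_iQ(x^k)$$
belongs to $\partial f(x^k)$. So H2 holds with $b=\sqrt N(L+1/\underline\gamma)$.

Suppose that $x^k\to\bar x$ and $d_k\to0$ along a subsequence. Comparison with $v=\bar x_i$ in (19) gives $\limsup f_i(x_i^k)\le f_i(\bar x_i)$ along it. With lower semicontinuity, this proves H3′. Corollary 2.9 now applies. □

**Example 5.2 (Iterative hard thresholding).** Let $f(x)=\lambda\|x\|_0+\frac12\|Ax-y\|^2$ with $\lambda>0$, and let $x^*$ be critical. A point $x$ close to $x^*$ with $f(x)<f(x^*)+\lambda/2$ has the same support as $x^*$. On that support, the components of each subgradient are those of the gradient of the quadratic term. The point $x^*$ minimizes this convex quadratic on the corresponding coordinate subspace, so $f$ has exponent $\frac12$ at $x^*$. Bounded runs of nonmonotone hard thresholding therefore converge for every matrix $A$ and every memory $m_k=o(\sqrt k)$.

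## 6 Conclusion

Under the rule of Grippo, Lampariello and Lucidi, the KL inequality controls the decrease of the window maxima, and the other steps can be longer by an amount measured by the iterates of $T$. Criterion (S) expresses the exact balance between these two effects. It imposes nothing in the monotone case, restricts the exponent for Lipschitz objectives, and permits growing memory for smooth and splitting methods on semi-algebraic problems.

The examples of Section 3 use variable metrics. We do not know whether the logarithmic threshold remains necessary when every $P_k$ is a multiple of the identity.
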